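# On the existence of a derived confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** VanderWeele and Shpitser defined a confounder as a member of a minimally sufficient adjustment set, and allowed it to be a derived variable such as body mass index. We ask whether a function of the measured covariates can be sufficient when no subset of them blocks all backdoor paths. We settle this for causal diagrams in which the outcome descends from the exposure and all other variables are continuous. Such a function exists throughout a nonempty open set of models if exposure and outcome are both categorical and each shares an ancestor with a measured covariate, ignoring paths through the exposure. In every other case it exists only on a nowhere dense set. For categorical exposure and outcome, under positivity and a nondegeneracy condition on the observed distribution, all sufficiently weak unmeasured confounding is removed exactly by some such function, although the function is not in general identified. Finally, for a categorical exposure and a categorical unmeasured confounder with accurate nondifferential surrogates, we give a condition, necessary and sufficient apart from boundary cases, for one function to balance the confounder. A further surrogate of full rank then identifies the functions that do so.

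## 1. Introduction

VanderWeele and Shpitser (2013) proposed that a covariate be called a confounder if it belongs to a minimal set given which the exposure is independent of the potential outcomes. They used the term "surrogate confounder" for a variable that can lessen bias without removing it. Their definition also applies to variables computed from other variables, and they discuss body mass index as an example. This leaves a basic question unanswered. If the causal diagram says that confounding cannot be controlled with what has been measured, might a sufficient covariate nevertheless be computed from the measurements?

Sometimes it can. Let $U,Z,\varepsilon_1,\varepsilon_2$ be independent standard normal variables. Suppose we measure $Z$ and the surrogate $W=U+\varepsilon_1$. The exposure is $A=1(L>0)$, where $L=2Z+U+\varepsilon_2$, and the outcome $Y$ depends on $A$, $U$ and independent noise. No subset of $\{W,Z\}$ blocks the path $A\leftarrow U\rightarrow Y$. However, $S=W+Z$ satisfies
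$$\operatorname{Cov}(L,U\mid S)=1-\frac{3\cdot 1}{3}=0 .$$
Hence $A$ and $U$ are independent given $S$, and adjustment for $S$ removes all confounding.

It is natural to dismiss this as an exact cancellation that any perturbation would destroy. For subsets of the covariates that view is correct. The backdoor criterion is complete for pre-exposure covariates [Shpitser, VanderWeele and Robins (2010)], and unfaithful distributions are exceptional [Meek (1995), Boeken, Forré and Mooij (2024)]. A function of the covariates, however, can change when the distribution changes.

In this paper we determine for which diagrams with continuous covariates the cancellation can persist under all small perturbations (Proposition 1). We then show that, for categorical exposures and outcomes with nondegenerate regressions, it can be arranged for all sufficiently weak unmeasured confounding (Proposition 2). We also determine, apart from boundary cases, when accurate surrogates of a categorical confounder can be used to build a covariate that is sufficient for every outcome (Proposition 3).

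Most earlier work on functions of covariates assumes that the measured covariates are themselves sufficient. This is so for propensity and prognostic scores [Rosenbaum and Rubin (1983), Hansen (2008)] and for deconfounding scores [D'Amour and Franks (2021), Clivio et al. (2026)]. Geng, Guo and Fung (2002) and Hahn and Herren (2022) note that the status of a covariate can depend on its coding. Shah, Shanmugam and Ahuja (2022) search for a valid representation without assuming that the full set is sufficient. Closest to Proposition 3 is Jung (2026), who identifies causal effects from a representation that exactly balances a held-out proxy, and shows that the required conditions can fail for every representation.

In information theory, the existence of a randomized function of one variable that makes two others independent corresponds to zero intrinsic information [Maurer and Wolf (1999)]. We borrow from that literature the view of such a function as a convex decomposition [Christandl, Renner and Wolf (2003)].

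## 2. Notation and framework

Write $A$ for the exposure, $Y$ for the outcome, $Y_a$ for the potential outcomes and $X$ for the measured pre-exposure covariates. A variable $S$ is *sufficient* if $Y_a\perp\!\!\!\perp A\mid S$ for every $a$, or for almost every $a$ when $A$ is continuous.

Causal diagrams are used only in Section 4. There $G$ is a finite directed acyclic graph, $Y$ is a descendant of $A$, and $X$ is a set of nondescendants of $A$. Every node other than $A$ and $Y$ is *continuous*, with values in $[0,1]$. Each of $A$ and $Y$ is either continuous or *categorical*, with finitely many and at least two values.

A *model* $f=(f_v)$ gives each node $v$ a conditional density given its parents, relative to the uniform distribution on its values. The distance between two models is $\sum_v\int|f_v-f'_v|$, where the node and its parents are integrated uniformly. Smooth positive densities are dense in this space. A set of models is *nowhere dense* if every nonempty open set has a nonempty open subset disjoint from it.

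Let $G^*$ be obtained from $G$ by moving the tails of all arrows out of $A$ to a new parentless node $A^*$, which is given the uniform distribution. A model then defines a distribution on $G^*$, in which the outcome node is $Y^*=Y_{A^*}$. If $S$ is a sufficient function of $X$, then $Y^*\perp\!\!\!\perp A\mid S$. The standard facts that we use are listed as (A1)–(A4) in the Appendix.

## 3. Derived confounders and their construction

**Definition 1.** A *derived covariate* is a measurable function $S$ of $X$. It is a *derived confounder* if it is sufficient and the empty set is not.

A derived confounder is by itself a minimally sufficient adjustment set. Once it is placed on the diagram, it is a confounder in the sense of VanderWeele and Shpitser.

For the rest of this section, $A$ has $k$ levels and $T$ is a random vector in $[0,1]^d$.

**Definition 2.** $S$ is *sufficient for $T$* if $E(T\mid A,S)=E(T\mid S)$.

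If $Y$ has levels $1,\ldots,l$ and $T$ lists the $d=k(l-1)$ indicators $1(Y_a=y)$ with $y<l$, this is ordinary sufficiency. For a bounded outcome and $T=(Y_0,Y_1)$, it is the mean exchangeability used to identify the average causal effect.

Let $D\in\mathbb R^k$ be the indicator vector of $A$, and define the $k\times(d+1)$ matrix
$$z(X)=E\{D\,(1,T^\top)\mid X\}.$$
It takes values in the compact convex set
$$B=\Big\{z:\ \sum_a z_{a0}=1,\ \ 0\le z_{aj}\le z_{a0}\Big\}.$$
Row $a$ of $E\{z(X)1(S=s)\}$ is $\operatorname{pr}(A=a,S=s)$ times $(1,E(T^\top\mid A=a,S=s))$. A categorical $S$ is therefore sufficient for $T$ exactly when each of these matrices has rank at most one.

Call a finite measure $\rho$ on $B$ *unconfounded* if $\int z\,d\rho$ has rank at most one. Suppose the law of $z(X)$ is a sum of $N$ unconfounded measures. Their densities relative to that law are weights that sum to one. If $X$ is atomless, (A2) converts these weights into a derived covariate with at most $N$ values that is sufficient for $T$.

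**Lemma 1.** *Let $\rho_0$ be an unconfounded measure whose support spans the space of $k\times(d+1)$ matrices. Every finite measure on $B$ in some weak neighborhood of $\rho_0$ is a sum of $k$ unconfounded measures.*

*Proof.* Write $\int z\,d\rho_0=pb^\top$, where $p$ is a probability vector. The spanning assumption makes every entry of $p$ positive. For small $\eta>0$, define the positive probability vectors
$$p_s=p+\eta(e_s-\mathbf 1/k),\qquad s=1,\ldots,k,$$
where $e_s$ is the $s$th unit vector. The matrix $P$ with columns $p_s$ is invertible, and $P^{-1}p=\mathbf 1/k$.

For a measure $\rho$, let $M=\int z\,d\rho$, let $b_s^\top$ be row $s$ of $P^{-1}M$, and put $M_s=p_sb_s^\top$. These matrices have rank at most one and sum to $M$. The linear map $\Gamma(C)=\int\langle C,z\rangle z\,d\rho$ is invertible at $\rho_0$, and hence near $\rho_0$. Set
$$w_s(z)=1/k+\langle\Gamma^{-1}(M_s-M/k),\,z\rangle .$$
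Then $\sum_sw_s=1$ and $\int zw_s\,d\rho=M_s$.

At $\rho=\rho_0$ we have $M_s-M/k=\eta(e_s-\mathbf 1/k)b^\top/k$. We may thus fix $\eta$ so that $w_s\ge1/(2k)$ on $B$. By continuity the weights remain positive for $\rho$ near $\rho_0$, and the measures $w_s\rho$ are as required. ∎

The exposure distribution in the $s$th piece is $p_s$, so the resulting strata satisfy positivity.

## 4. Diagrams that admit a derived confounder

**Definition 3.** The exposure or the outcome is *linked to $X$* if, in $G^*$, it has a common ancestor with some member of $X$. A node counts as its own ancestor.

**Proposition 1.** *For a diagram as in Section 2, let $\mathcal R$ be the set of models in which some derived covariate is sufficient.*

*(a) If some subset of $X$ blocks all backdoor paths, then $\mathcal R$ contains every model.*

*(b) Suppose no subset does, and $A$ and $Y$ are both categorical and both linked to $X$. Then there is a nonempty open set of models in each of which no subset of $X$ is sufficient, but there is a derived confounder with no more values than $A$. There is also a nonempty open set of models disjoint from $\mathcal R$.*

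*(c) In all other cases $\mathcal R$ is nowhere dense.*

*Proof.* Part (a) is the backdoor theorem. Assume from now on that no subset of $X$ blocks all backdoor paths.

*Step 1: an obstruction.* Let $\varphi=\varphi(A)$ and $\psi=\psi(Y^*)$ be bounded by one in absolute value. If a derived covariate $S$ is sufficient, then $E(\varphi\psi)=E\{E(\varphi\mid S)E(\psi\mid S)\}$. Jensen's inequality gives
$$|E(\varphi\psi)|\le\min\big\{E|E(\varphi\mid X)|,\ E|E(\psi\mid X)|\big\}.\tag{1}$$
Both sides are continuous in the model, by (A4). A model that violates (1) therefore has a neighborhood disjoint from $\mathcal R$.

*Step 2: a path that avoids $X$.* Let $H$ be the set of ancestors of $A$ or $Y$ in $G^*$, omitting $A^*$. Since $X\cap H$ does not block all backdoor paths, (A1) gives a path
$$A=h_0,\ h_1,\ \ldots,\ h_n=Y$$
in the moral graph on $H$ that avoids $X$. For each $i$, choose $c_i\in H$ such that $h_{i-1}$ and $h_i$ both lie in the set formed by $c_i$ and its parents.

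Neither $A$ nor $Y$ has a child in $H$. Hence $c_1=A$, $c_n=Y$ and $n\ge2$. For each $v$ in $H^\circ=H\setminus\{A,Y\}$, choose a child $\operatorname{ch}(v)\in H$.

*Step 3: a perturbation.* Divide $[0,1]$ into finitely many equal cells. Call $f$ a *step model* if its densities are positive and depend on continuous variables only through their cells. As the number of cells varies, step models form a dense set.

Fix a step model. For a continuous node $v$, let $\sigma_v,\tau_v\in\{-1,1\}$ encode the first two binary digits of its relative position within its cell. For a categorical node, let $\sigma_v$ be $1$ at its first value, $-1$ at its second and $0$ elsewhere. Whatever the types of $A$ and $Y$, we set $\tau_A=\tau_Y=1$. For $v\in H$ define
$$b_v=\prod_{w:\ \operatorname{ch}(w)=v}\sigma_w\ \prod_{i:\ c_i=v}\tau_{h_{i-1}}\tau_{h_i}.$$

Replace $f_v$ by $f_v(1+\epsilon\sigma_vb_v)$ for continuous $v\in H$, and by $f_v+\epsilon\sigma_vb_v$ for categorical $v$. The sign $b_v$ depends only on the parents of $v$ and on $\tau_v$. For small $\epsilon>0$ these are therefore conditional densities, and they define a model $f^\epsilon$ that tends to $f$ as $\epsilon\to0$.

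Let $V$ consist of the ancestors in $G^*$ of $A$, $Y$ or $X$, other than $A$ and $Y$ themselves. Under $f^\epsilon$, the variables $A$ and $Y^*$ are independent given $V$, and
$$E(\sigma_v\mid V)=g_v+\epsilon\kappa_vb_v,\qquad v\in\{A,Y\}.$$
Here $\kappa_v>0$ is a constant and $g_v$ depends only on the cells of $V$. Moreover, $g_v=0$ if $v$ is continuous or $f_v$ is uniform.

Now reverse the signs $\tau_{h_1},\ldots,\tau_{h_{n-1}}$ simultaneously. This fixes $X$, all cells, and every $\sigma_v$ and $b_v$ with $v\in H^\circ$. It thus preserves the law of $V$. It reverses both $b_A$ and $b_Y$, so each of these has mean zero given $X$ and the cells of $V$.

In the product $\prod_{v\in H}b_v$, each $\sigma_w$ with $w\in H^\circ$ occurs once and each of $\tau_{h_1},\ldots,\tau_{h_{n-1}}$ occurs twice. Hence
$$b_Ab_Y=\prod_{w\in H^\circ}\sigma_wb_w .$$
In a topological order, each factor $\sigma_wb_w$ has conditional mean $\epsilon$ given the earlier nodes. It follows that $E(b_Ab_Y)=\epsilon^{|H^\circ|}$. Whenever $g_Y=0$, we obtain
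$$E(\sigma_Y\mid X)=0,\qquad E(\sigma_A\sigma_Y)=\kappa_A\kappa_Y\,\epsilon^{|H|}>0 .$$
This violates (1). The same argument applies when $g_A=0$.

If $A$ or $Y$ is continuous, models violating (1) are therefore dense, and $\mathcal R$ is nowhere dense. For the rest of the proof both are categorical. Starting from uniform densities still gives one model $f^\dagger$ that violates (1). This proves the last assertion of (b).

*Step 4: subsets are rarely sufficient.* Fix $X_0\subseteq X$, and let $q$ denote the joint and marginal densities of $(X_0,A,A^*,Y^*)$. The set $X_0$ is sufficient exactly when
$$q(x_0,a,a^*,y)\,q(x_0)=q(x_0,a)\,q(x_0,a^*,y)\quad\text{almost everywhere.}$$
By (A4), this defines a closed set of models. Along a segment $(1-t)f+tf^\dagger$, both sides are polynomials in $t$ of bounded degree. If the identity held for all small $t$, it would hold at $f^\dagger$, which is impossible. The closed set thus has empty interior.

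If $A$ is not linked to $X$, then $A\perp\!\!\!\perp X$ in every model. If $Y$ is not linked to $X$, then $Y_a\perp\!\!\!\perp X$. In either case $Y_a\perp\!\!\!\perp A\mid S$ implies $Y_a\perp\!\!\!\perp A$. So $\mathcal R$ lies in the nowhere dense set obtained with $X_0=\varnothing$. This completes (c).

*Step 5: an interior point of $\mathcal R$.* Suppose both $A$ and $Y$ are linked to $X$, and let $T$ list the outcome indicators as in Section 3. Let each continuous node carry three labels, with $k$, $d+1$ and $k$ values. The labels specify one of $k^2(d+1)$ equal subintervals, and the node is uniform within that subinterval. We assign the labels as follows.

- At a common ancestor of $A$ and a member of $X$, draw the first label $I$ uniformly. Copy it along directed paths to that member of $X$ and to a parent of $A$.
- At a common ancestor in $G^*$ of $Y$ and a member of $X$, independently draw the second label $J$ uniformly. Copy it in the same way to $X$ and to a parent of $Y$.
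- Use the third label to carry the exposure value along a directed path to $Y$.

All remaining labels are independent and uniform.

Given $I=i$, let $A$ have distribution $p_i$, where $p_1,\ldots,p_k$ are linearly independent. Given $J=j$, let the vector of outcome probabilities under the $k$ exposure levels be $m_j\in\mathbb R^d$, where $m_0,\ldots,m_d$ are affinely independent. Since $X$ determines $I$ and $J$,
$$z(X)=p_I(1,m_J^\top).$$
These $k(d+1)$ equally likely matrices form a basis, and their average has rank one.

Lemma 1 therefore applies to the law of $z(X)$. By (A4) and (A2), every model in a neighborhood has a sufficient derived covariate with $k$ values. Removing the finitely many closed nowhere dense sets of Step 4 leaves the open set claimed in (b). ∎

The sign construction in Step 3 is in the spirit of the parity constructions of Evans (2021).

Intuitively, when exposure and outcome are categorical, sufficiency imposes finitely many equations on each stratum. The boundaries of the strata can move to keep these equations satisfied as the model changes. A continuous exposure or outcome imposes infinitely many equations, and an arbitrarily small perturbation can violate one of them in a way that $X$ cannot correct.

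The simplest instance of (b) has one unmeasured common cause $U$ of a binary exposure and a binary outcome, and one measured child $W$ of $U$. On an open set of models, $W$ is not sufficient but some binary recoding of $W$ is.

## 5. Weak confounding and accurate surrogates

The open set just constructed lies near a model with no confounding at all. The next result allows the measured covariates to be strong confounders, and its regularity condition concerns only the observed distribution.

Let $A$ have $k$ levels, and suppose all entries of $\pi(X)=E(D\mid X)$ are positive almost surely. Let $T_j=t_j(Y_{a_j})$, $j=1,\ldots,d$, for functions $t_j$ with values in $[0,1]$. The corresponding observed regressions are $\mu_j(X)=E\{t_j(Y)\mid A=a_j,X\}$. We measure unmeasured confounding by
$$\Delta=\sum_jE\,\big|E(T_j\mid A,X)-\mu_j(X)\big| ,$$
which is zero exactly when $X$ is sufficient for $T$.

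**Definition 4.** The regressions are *nondegenerate* if the law of $(\pi(X),\mu(X))$ is absolutely continuous with respect to a product $\alpha\otimes\beta$ of probability measures, each giving zero mass to every proper affine subspace. For $\alpha$, subspaces are taken within the affine hull of the probability simplex.

For example, let $A$ and $Y$ be binary and $T=(Y_0,Y_1)$. Suppose $X$ has a density and both observed regressions are logistic with main effects only. They are nondegenerate if their coefficient vectors for $X$ are linearly independent and the coefficient of $A$ is nonzero.

**Proposition 2.** *In this setting, fix an observed distribution with nondegenerate regressions. There are $\delta>0$ and $N<\infty$ such that, for every counterfactual distribution compatible with it and having $\Delta<\delta$, some derived covariate with at most $N$ values is sufficient for $T$.*

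*Proof.* Let $\nu$ be the law of $z^0(X)=\pi(X)(1,\mu(X)^\top)$. In the entrywise $\ell^1$ norm, $E\|z(X)-z^0(X)\|=\Delta$. Interiors below are relative to the affine hull of $B$.

We first claim that every closed convex $K\subseteq B$ with $\nu(K)>0$ has a rank-one matrix in its interior. The set $F=\{(p,m):p(1,m^\top)\in K\}$ has $\alpha\otimes\beta$ measure $c>0$. Draw $p_1,\ldots,p_k$ from $\alpha$ and $m_0,\ldots,m_d$ from $\beta$, all independently. By two applications of Jensen's inequality, all pairs $(p_i,m_j)$ lie in $F$ with probability at least $c^{k(d+1)}$. Almost surely the matrices $p_i(1,m_j^\top)$ form a basis. So $K$ contains a full-dimensional simplex with such vertices, and the centroid of this simplex has rank one.

We next claim that if $\nu_n\to\nu$ weakly, and $K_n\subseteq B$ are closed convex sets containing no rank-one matrix, then
$$\nu_n(K_n)\to0.\tag{2}$$
Otherwise, by Blaschke's selection theorem, there is a subsequence along which $\nu_n(K_n)\ge c>0$ and $K_n$ converges in Hausdorff distance to a closed convex set $K$. The portmanteau theorem gives every closed neighborhood of $K$ a $\nu$ measure of at least $c$. Thus $\nu(K)\ge c$, and $K$ has a rank-one matrix in its interior. By convexity, that matrix eventually belongs to $K_n$, which is a contradiction.

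Apply the first claim to the convex hull of the support of $\nu$. By (A3), there is a continuous $g:B\to(0,1]$ such that $g\nu$ is unconfounded. The support of $g\nu$ spans the space of matrices, so Lemma 1 applies to it.

Now let $\nu_n\to\nu$ be finitely supported probability measures. Set aside $g\nu_n$ and treat $(1-g)\nu_n$ as follows. If the convex hull of the current support contains a rank-one matrix, take a probability measure on that support with this matrix as its mean. Subtract the largest multiple of it that leaves a nonnegative measure, and repeat. Each step removes an unconfounded piece and at least one support point.

The process ends with a remainder $r_n\le\nu_n$ whose support has no rank-one matrix in its convex hull. By (2), the mass of $r_n$ tends to zero. Hence $g\nu_n+r_n\to g\nu$, and for large $n$ Lemma 1 splits this measure into $k$ unconfounded pieces. Since the sequence was arbitrary, there is $\delta>0$ with the following property. Every finitely supported law $\nu'$ within Wasserstein distance $2\delta$ of $\nu$ is a sum of at most $|\operatorname{supp}\nu'|+k$ unconfounded measures.

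Finally, partition $B$ into $N_0$ Borel sets of diameter less than $\delta$. Let $\bar z$ be the conditional mean of $z(X)$ given which of these sets contains it. If $\Delta<\delta$, the law of $\bar z$ is within $2\delta$ of $\nu$. Its decomposition gives at most $N=N_0+k$ weights $w_s(\bar z)$, summing to one, for which
$$E\{w_s(\bar z)z(X)\}=E\{w_s(\bar z)\bar z\}$$
has rank at most one. Nondegeneracy makes $X$ atomless, so (A2) completes the proof. ∎

Some condition on the regressions is needed. Suppose $A$ is binary, $T$ is scalar, and $E(A\mid X)$ and $E(T\mid X)$ are increasing functions of the same scalar. If $\operatorname{Cov}(A,T\mid X)>0$, however small it may be, then every stratum defined by $X$ has positive covariance.

The covariate in Proposition 2 depends on the counterfactual distribution. We now turn to a setting in which it does not depend on the outcome, and in which confounding need not be weak.

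Let $A$ have $k$ levels, and let an unmeasured $U$ take the values $1,\ldots,r$, each with positive probability. Let $X=(Z,W)$, where the surrogate $W$ satisfies $W\perp\!\!\!\perp(A,Z)\mid U$. Assume that the laws of $Z$ given $U=u$ are atomless and mutually absolutely continuous. We consider outcomes of any type with $Y_a\perp\!\!\!\perp(A,X)\mid U$. A derived covariate is sufficient for all such outcomes exactly when $A\perp\!\!\!\perp U\mid S$. One direction is the contraction property of conditional independence, and the other follows by taking $Y_a=U$.

Here we drop the last coordinate of $D$, so that exposure distributions are points of $\mathbb R^{k-1}$. Put $\pi_u(Z)=E(D\mid Z,U=u)$ and $\bar\pi_u=E(D\mid U=u)$. Let $K_u$ be the convex hull of the support of $\pi_u(Z)$ given $U=u$.

**Proposition 3.** *In this setting the following hold.*

*(a) Suppose the laws of $W$ given $U=u$ are mutually absolutely continuous. If some derived covariate satisfies $A\perp\!\!\!\perp U\mid S$, then $\bar\pi_v\in K_u$ for all $u,v$.*

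*(b) Suppose $\bar\pi_v$ is interior to $K_u$ for all $u,v$. There is $\epsilon>0$, depending only on the law of $(A,Z,U)$, with the following property. If some function $\hat U$ of $W$ has $\operatorname{pr}(\hat U\ne u\mid U=u)<\epsilon$ for every $u$, then some derived covariate with at most $kr$ values satisfies positivity and $A\perp\!\!\!\perp U\mid S$.*

*(c) Let $W'$ be a further categorical surrogate such that $W'\perp\!\!\!\perp(A,X)\mid U$ and the matrix $\operatorname{pr}(W'=w\mid U=u)$ has rank $r$. A derived covariate satisfies $A\perp\!\!\!\perp U\mid S$ if and only if it satisfies the observable condition $A\perp\!\!\!\perp W'\mid S$.*

*Proof.* For (a), let $p(S)=E(D\mid S)=E(D\mid S,U)$. Given $U=u$, we have $p(S)=E\{\pi_u(Z)\mid S,U=u\}\in K_u$ almost surely. The laws of $X$ at the different levels of $U$ have the same null sets. So $p(S)\in K_u$ almost surely given $U=v$ as well, and $\bar\pi_v=E\{p(S)\mid U=v\}\in K_u$.

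For (b), let $\Sigma_v$ be the covariance matrix of $\pi_v(Z)$ given $U=v$. It is invertible because $K_v$ has an interior. Choose affinely independent points $p_{v1},\ldots,p_{vk}$ with centroid $\bar\pi_v$. Take them close enough to $\bar\pi_v$ that they are interior to every $K_u$ and
$$|(p_{vj}-\bar\pi_v)^\top\Sigma_v^{-1}(p-\bar\pi_v)|\le1/2\qquad\text{for all }p\in K_v.$$
The strata are indexed by $s=(v,j)$. For each $u$ we construct weights $w_s(Z,u)$, bounded away from zero and summing to one over $s$, such that
$$E[w_s(Z,u)\{\pi_u(Z)-p_s\}\mid U=u]=0.\tag{3}$$

Fix $u$. For $v\ne u$, (A3) gives a function of $Z$, bounded above and away from zero, that satisfies (3). Let $w_{vj}(Z,u)$ be $\eta$ times this function, and let $h(Z)$ be one minus the sum of these weights.

Let $\tilde p$ and $\tilde\Sigma$ be the mean and covariance of $\pi_u(Z)$ given $U=u$, after weighting by $h$. Write $\tilde p=\sum_j\lambda_jp_{uj}$ with $\sum_j\lambda_j=1$, and set
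$$w_{uj}(Z,u)=h(Z)\,\lambda_j\big[1+(p_{uj}-\tilde p)^\top\tilde\Sigma^{-1}\{\pi_u(Z)-\tilde p\}\big].$$
These weights sum to $h$ and satisfy (3). As $\eta\to0$, we have $h\to1$ uniformly, $\lambda_j\to1/k$, $\tilde p\to\bar\pi_u$ and $\tilde\Sigma\to\Sigma_u$. For small $\eta$, all the weights are therefore bounded away from zero.

Let $Q_{uv}=\operatorname{pr}(\hat U=v\mid U=u)$, and define $\tilde w_s(Z,\cdot)=Q^{-1}w_s(Z,\cdot)$. For small $\epsilon$ these weights are well defined and positive. They sum to one because $Q\mathbf 1=\mathbf 1$. Since $\hat U\perp\!\!\!\perp(A,Z)\mid U$, equation (3) gives
$$E\{\tilde w_s(Z,\hat U)(D-p_s)\mid U=u\}=0\qquad\text{for all }s,u.$$
Apply (A2) to the vector of probabilities $\operatorname{pr}(A=a,U=u\mid X)$. The resulting $S$ has $E(D\mid S=s,U=u)=p_s$ for every $u$, which proves (b).

For (c), note that
$$\operatorname{Cov}\{D,1(W'=w)\mid S\}=\sum_u\operatorname{pr}(W'=w\mid U=u)\operatorname{Cov}\{D,1(U=u)\mid S\},$$
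and use the rank condition. ∎

Part (c) is the usual rank argument for proxies [Miao, Geng and Tchetgen Tchetgen (2018)], and checking a representation against a held-out proxy is the approach of Jung (2026). The new content is in parts (a) and (b), which say when there is a representation to be found.

For a binary exposure, the condition in (b) has a simple reading. Within each level of $U$, variation in $Z$ must carry the exposure probability both above and below the average exposure probability of every level. When this holds, finitely many conditionally independent repetitions of any surrogate whose laws differ between all levels will suffice, since the classification error then tends to zero. Without a variable such as $Z$ that moves the exposure probability, part (a) shows that no surrogate with mutually absolutely continuous laws can balance a $U$ that is associated with exposure.

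## 6. Some extensions and further results

The radius $\delta$ in Proposition 2 comes from a compactness argument. For a binary exposure and a single counterfactual mean, as needed for the effect of exposure on the exposed, there is an exact criterion at every strength of confounding.

**Proposition 4.** *Let $A$ be binary, $T$ a bounded scalar and $X$ atomless, with $\operatorname{Cov}(A,T)>0$. A categorical derived covariate sufficient for $T$ exists if and only if some categorical derived covariate $C$ has $\operatorname{Cov}(A,T\mid C=c)\le0$ at every level $c$. The sufficient covariate needs no more values than $C$.*

*Proof.* Necessity is immediate. Conversely, let $C$ have $n$ levels of positive probability, with distribution $q_0$. For $q$ in the simplex of distributions on these levels, let $F(q)$ be the covariance of $A$ and $T$ when the levels are mixed in proportions $q$. The function $F$ is continuous, positive at $q_0$ and nonpositive at every vertex.

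Suppose $q_0$ lies outside the convex hull of the compact set $\{F=0\}$. Then some half-space contains $q_0$ and no zero of $F$. Its intersection with the simplex is convex and contains a vertex, which contradicts the intermediate value theorem.

By Carathéodory's theorem, $q_0=\sum_{s=1}^n\lambda_sq_s$ is therefore a convex combination with $F(q_s)=0$. Apply (A2) to the weights $\lambda_sq_s(C)/q_0(C)$. ∎

Thus confounding can be removed exactly when it can be weakly reversed in every stratum, as in Simpson's paradox. In the normal case there is an explicit criterion.

**Proposition 5.** *Let $A$ and $T$ be real and square integrable, and put $e=E(A\mid X)$ and $m=E(T\mid X)$. If some derived covariate has $\operatorname{Cov}(A,T\mid S)=0$ almost surely, then*
$$|2\operatorname{Cov}(A,T)-\operatorname{Cov}(e,m)|\le\operatorname{sd}(e)\operatorname{sd}(m).\tag{4}$$
*If $(X,A,T)$ is jointly normal and $X$ is nonsingular with dimension at least two, then (4) also implies that some linear function $S$ of $X$ satisfies $A\perp\!\!\!\perp T\mid S$.*

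*Proof.* Center all variables, and let $\Pi$ denote conditional expectation given $S$. Then $\operatorname{Cov}(A,T)=E\{(\Pi e)m\}$. The left side of (4) is $|E\{m\,(2\Pi-I)e\}|$, and $2\Pi-I$ is an isometry of $L^2$. The Cauchy–Schwarz inequality gives (4).

In the normal case, standardize $X$ and write $e=a^\top X$ and $m=b^\top X$. For a unit vector $\gamma$,
$$\operatorname{Cov}(A,T\mid\gamma^\top X)=\operatorname{Cov}(A,T)-(a^\top\gamma)(b^\top\gamma).$$
On the unit sphere, the last product takes every value between $(a^\top b-|a||b|)/2$ and $(a^\top b+|a||b|)/2$. Under (4), some $\gamma$ therefore makes the partial covariance zero. ∎

The algebra here is closely related to the extreme bounds of Leamer (1978) and to the Gaussian deconfounding scores of D'Amour and Franks (2021). In the opening example, take more generally $L=\theta Z+U+\varepsilon_2$ and $W=U+\sigma\varepsilon_1$. Proposition 5 shows that some function of $(Z,W)$ makes $L$ and $U$ independent if and only if $|\theta|\ge2\sigma$.

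## 7. Concluding remarks

The statement that no measured covariates suffice to control confounding can refer to subsets of the recorded variables or to functions of them. Proposition 1 shows, for diagrams with continuous covariates, exactly when these two readings agree outside a nowhere dense set. They disagree already for a binary exposure, a binary outcome and a single surrogate. Whether a measurement yields a confounder or only a surrogate confounder can therefore depend on its coding, and the typicality of faithfulness does not remove this dependence.

Existence is not identification. Under the conditions of Proposition 2, the assumption that some function of the measured covariates is sufficient holds for all counterfactual distributions with small $\Delta$, and these give different causal effects. That assumption alone cannot justify adjustment for a learned representation. Further information is needed to select the function, and Proposition 3 gives a setting in which a second surrogate supplies it.

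Proposition 1 is a topological statement and assigns no probability to its open sets. It also does not cover diagrams with categorical covariates. Proposition 3 indicates that the answer can differ when an unmeasured variable is categorical, and we have not obtained a complete criterion for that case.

## Appendix

**(A1) Causal diagrams.** The joint law of $(X,A,Y_a)$ is obtained by substituting $a$ for $A$ in the conditional densities of the children of $A$ [Richardson and Robins (2013)]. A set of nondescendants of $A$ that blocks all backdoor paths is sufficient [Pearl (1995)]. Such a set $X_0$ blocks these paths exactly when it d-separates $A$ from $Y$ after the arrows out of $A$ are deleted. In turn, this holds exactly when $X_0$ separates $A$ from $Y$ in the moral graph on the ancestors of $A$, $Y$ and $X_0$ [Lauritzen et al. (1990)]. The moral graph joins two nodes if one is a parent of the other or they have a common child.

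**(A2) From weights to partitions.** Let $X$ be atomless, let $\xi(X)$ be an integrable vector, and let $w_1(X),\ldots,w_N(X)$ be nonnegative weights that sum to one. There is a function $S$ of $X$ with values in $\{1,\ldots,N\}$ such that $E\{\xi\,1(S=s)\}=E(\xi w_s)$ for every $s$ [Dvoretzky, Wald and Wolfowitz (1951)].

**(A3) Exponential tilting.** Let $\nu$ be a probability measure with compact support in a finite-dimensional affine space, and let $v$ be interior to the convex hull of its support. For some $\theta$, the probability measure proportional to $e^{\langle\theta,z\rangle}\nu$ has mean $v$. Indeed, $\int e^{\langle\theta,z-v\rangle}d\nu$ tends to infinity with $|\theta|$, and its gradient vanishes at a minimizer.

**(A4) Continuity.** If models $f^n$ converge to $f$, their joint densities on $G^*$ converge in measure, and hence in $L^1$ by Scheffé's lemma. For a bounded function $\xi$ of the nodes, both the density $q_n(x)$ of $X$ and the product $q_n(x)E_n(\xi\mid X=x)$ then converge in $L^1$. Passing to almost everywhere convergent subsequences shows that the law of $E_n(\xi\mid X)$ converges weakly to that of $E(\xi\mid X)$.

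## References

Boeken, P., Forré, P. and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Christandl, M., Renner, R. and Wolf, S. (2003). A property of the intrinsic mutual information. *Proc. IEEE International Symposium on Information Theory*.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific J. Math.* **1** 59–74.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. *Proc. 37th Conference on Uncertainty in Artificial Intelligence*.

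Geng, Z., Guo, J. and Fung, W.-K. (2002). Criteria for confounders in epidemiological studies. *J. R. Stat. Soc. Ser. B* **64** 3–15.

Hahn, P. R. and Herren, A. (2022). Feature selection in stratification estimators of causal effects: Lessons from potential outcomes, causal diagrams, and structural equations. arXiv:2209.11400.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* **95** 481–488.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20** 491–505.

Leamer, E. E. (1978). *Specification Searches*. Wiley, New York.

Maurer, U. and Wolf, S. (1999). Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Trans. Inform. Theory* **45** 499–514.

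Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105** 987–993.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* **82** 669–710.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs. Working Paper 128, Center for Statistics and the Social Sciences, Univ. Washington.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* **70** 41–55.

Shah, A., Shanmugam, K. and Ahuja, K. (2022). Finding valid adjustments under non-ignorability with minimal DAG knowledge. arXiv:2106.11560.

Shpitser, I., VanderWeele, T. J. and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. *Proc. 26th Conference on Uncertainty in Artificial Intelligence*.

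VanderWeele, T. J. and Shpitser, I. (2013). On the definition of a confounder. *Ann. Statist.* **41** 196–220.
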